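# Sharp Bounds on the Number of Latent Factors in Short Panels with Banded Error Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many latent factors can be tested and identified in a panel with $T$ dates and many units, when the errors are uncorrelated beyond a known lag $q$ and their covariance matrix is otherwise unrestricted. Near almost every factor path, the $k$-factor model imposes exactly $\max(df,\ell)$ covariance restrictions. Here $df$ is the usual degrees-of-freedom count and $\ell$ is a second explicit integer. The variance decomposition is generically unique if $df>\ell$, and generically not even locally unique if $df<\ell$. We also settle the case of equality. The usual count gives the right threshold when $k\ge 2q+1$, but otherwise it can mislead in both directions. Under block independence and moment conditions, the likelihood ratio test is generically valid and consistent whenever $\max(df,\ell)>0$. In the remaining cases, no valid test has power against a small pervasive factor with Gaussian loadings and errors.

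**Keywords:** Latent factor analysis, Ledermann bound, moving-average errors, generic identification, large $n$ and fixed $T$ asymptotics.

## 1 Introduction

With few dates, latent factors can be separated from idiosyncratic errors only through restrictions on the errors. Fortin, Gagliardini and Scaillet (FGS, 2023) assume that the $T\times T$ error covariance matrix $V_\varepsilon$ is diagonal. They obtain a likelihood ratio (LR) test for the number $k$ of factors and a decomposition of the cross-sectional variance into systematic and idiosyncratic parts. In windows of $T=20$ months they can test up to 14 factors, and they find about 7. They remark that the theory can be adapted to serially correlated errors, as long as enough restrictions keep the degrees of freedom nonnegative. This paper determines how far that extension can go when the correlation stops at lag $q$.

Such correlation arises from bid-ask bounce (Roll (1984)) and from smoothed prices (Getmansky, Lo and Makarov (2004)). Even a small amount matters, as an argument going back to Guttman (1958) shows. If $V_\varepsilon$ is tridiagonal with nonzero first-order autocovariances, it keeps rank at least $T-1$ after any change of its diagonal. An exact fit with diagonal errors then needs at least $T-1-k$ factors. We leave the entries of $V_\varepsilon$ inside the band free, just as FGS leave the diagonal free. By the Cholesky decomposition, this is the covariance structure of an MA($q$) process with time-varying coefficients.

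For $q=0$, the count of Ledermann (1937) gives the right threshold. Shapiro (1985) proves generic local identification up to that bound, Bekker and ten Berge (1997) prove generic global identification strictly below it, and Drton, Sturmfels and Sullivant (2007) compute the dimension of the model.

For $q\ge1$, the closest results we know are sufficient conditions that allow fewer than $T/2$ factors. Descary and Panaretos (2019) separate a low-rank covariance with analytic eigenfunctions from a banded one. In our notation, their condition is $T\ge 2k+2q+2$. Bai and Mones (2026) study short ARMA panels with coefficients common to all units and dates, and their length condition reduces to the same inequality in the pure MA case. Hayakawa and Yamagata (2026) study local identification with common MA coefficients. Arellano and Bonhomme (2012) use MA restrictions when the analogue of the factor matrix is observed.

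We make three contributions.

(i) We compute the number of covariance restrictions for all $T$, $k$ and $q$. It can exceed the degrees-of-freedom count, and we identify the only source of the excess.

(ii) We characterize generic local and global identification. For fixed $q$, the largest identified number of factors is $T-\sqrt{2(q+1)T}+O(1)$. When $k\le 2q+1$, the threshold is $T=2q+\frac32(k+1)$, which counting parameters does not reveal.

(iii) Under moment conditions and independence across known blocks of units, we extend the feasible LR test of FGS to every case with at least one restriction, for almost every factor path. This includes cases where the factors are not identified. We prove a matching impossibility result for all tests.

Section 2 introduces the model and Section 3 the sampling assumptions. Section 4 gives the number of restrictions and the identification results. Section 5 gives the test and the lower bounds. Section 6 concludes. All proofs are in Appendix A.

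## 2 Latent factor model with banded error covariance

We observe $T$-dimensional vectors
$$y_i=\mu+F\beta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $F$ is an unknown $T\times k$ matrix of factor values and the $\beta_i$ are non-random loadings. Throughout, $1\le k\le T-1$ and $0\le q\le T-2$, and $q$ is known. We write
$$w=q+1,\qquad m=T-k,\qquad s=T-k-q-1.$$

Let $\mathbb B$ be the space of symmetric $T\times T$ matrices whose $(t,u)$ entry vanishes for $|t-u|>q$. Let $\mathbb O$ be the space of those whose $(t,u)$ entry vanishes for $|t-u|\le q$. These spaces are orthogonal complements, and $\pi$ denotes the projection onto $\mathbb O$.

The parameter is $\theta=(F,V_\varepsilon)$, with $V_\varepsilon\in\mathbb B$ positive definite. It determines the limit covariance matrix and the systematic share of variance,
$$\Sigma(\theta)=FF'+V_\varepsilon,\qquad R^2(\theta)=Tr(FF')/Tr(\Sigma(\theta)).$$
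We call $\theta$ *globally identified* if $\Sigma(\tilde\theta)=\Sigma(\theta)$ implies $\tilde V_\varepsilon=V_\varepsilon$, so that $\tilde F$ equals $F$ up to an orthogonal transformation. We call it *locally identified* if this holds for $\tilde\theta$ near $\theta$. "Almost every" refers to Lebesgue measure.

Two integers govern the results. The first is the number of distinct covariances minus the number of parameters, net of rotations:
$$df=\binom{m+1}{2}-\dim\mathbb B=\frac{s(s+1)}2-k(q+1).$$
Since $s\ge-\min(k,w)$, we have $df<0$ whenever $s\le0$.

The second counts restrictions between early and late dates. Call a pair $(t,u)$ with $u-t>q$ *dependent* if $t>k$ and $u\le T-k$, and *free* otherwise. The number of dependent pairs is
$$\ell=\begin{cases}\frac12(s-k)(s-k+1)&\text{if } s>k,\\ 0&\text{otherwise.}\end{cases}$$
Suppose $\ell>0$, and let $P$ and $Q$ be the first $k$ and the last $k$ dates. If $M$ has rank at most $k$ and $M_{PQ}$ is invertible, each dependent entry satisfies
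$$M_{tu}=M_{tQ}M_{PQ}^{-1}M_{Pu},\tag{1}$$
and the right-hand side involves only free entries. These are the familiar ladder determinantal relations (see e.g. Conca (1995)). We set
$$d=\max(df,\ell).$$

Let $\tilde y_i=y_i-\bar y$ and $\hat V_y=\frac1n\sum_i\tilde y_i\tilde y_i'$. Let $\mathcal V$ be the closed set of matrices $FF'+V$ with $F\in\mathbb R^{T\times k}$ and $V\in\mathbb B$ positive semidefinite. The Gaussian LR statistic for the hypothesis $H_0(k)$ of $k$ factors is
$$LR(k,q)=n\min_{\Sigma\in\mathcal V,\ \Sigma\succ0}\left\{\log|\Sigma|-\log|\hat V_y|+Tr(\hat V_y\Sigma^{-1})-T\right\}.\tag{2}$$
The minimum exists when $\hat V_y$ is positive definite. We write any minimizer as $\hat\Sigma=\hat F\hat F'+\hat V_\varepsilon$.

## 3 Regularity assumptions

The following assumptions are used only in Section 5. Limits are taken as $n\to\infty$ with $T$ fixed, and $C$ is a constant.

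**Assumption 1** *For every $i$, $E[\varepsilon_i]=0$ and $E[\varepsilon_i\varepsilon_i']\in\mathbb B$. Moreover, $\frac1n\sum_iE[\varepsilon_i\varepsilon_i']\to V_\varepsilon$, which is positive definite.*

**Assumption 2** *(a) $V_{\beta,n}:=\frac1n\sum_i(\beta_i-\bar\beta)(\beta_i-\bar\beta)'\to I_k$. (b) $\frac1n\sum_i(\|\beta_i\|^4+E\|\varepsilon_i\|^4)\le C$. (c) $\frac1n\sum_i\varepsilon_i(1,\beta_i')=O_p(n^{-1/2})$.*

**Assumption 3** *The errors are independent across known blocks $I_1,\dots,I_J$ of units, whose sizes $n_j$ satisfy $\max_jn_j/n\to0$. With $U_j=\sum_{i\in I_j}\varepsilon_i\varepsilon_i'$, we have $E\|U_j-EU_j\|^4\le Cn_j^2$. The covariance operator of $n^{-1/2}\sum_j\pi(U_j)$ has a positive definite limit on $\mathbb O$.*

The block structure follows FGS. The assumptions allow non-Gaussian errors whose variances and autocovariances vary across units and dates. Unlike FGS, we bound the loadings only in fourth mean. Hence the assumptions hold with i.i.d. $N(0,V_\varepsilon)$ errors for almost every sequence of loadings drawn independently from $N(0,I_k)$. Our lower bounds use this case.

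## 4 Number of restrictions and identification

### 4.1 The exact number of restrictions

The band of $\Sigma(\theta)$ can be varied freely through $V_\varepsilon$. Equality restrictions therefore concern only
$$\phi(F)=\pi(FF'),\qquad \mathcal M=\phi(\mathbb R^{T\times k})\subset\mathbb O.$$
The orthogonal complement in $\mathbb O$ of the range of the differential of $\phi$ at $F$ is
$$\mathcal S(F)=\{\Omega\in\mathbb O:\ \Omega F=0\}.$$
Each such $\Omega$ gives a moment condition $E[(y_i-\mu)'\Omega(y_i-\mu)]=0$ that holds for all loadings and all banded error covariances.

We call $F$ *regular* if it has rank $k$ and $\phi(F)$ has a neighborhood with two properties. First, $\mathcal M$ is a smooth submanifold of $\mathbb O$ of codimension $d$ in that neighborhood. Second, $\dim\mathcal S(\tilde F)=d$ for every $\tilde F$ that $\phi$ maps into it. For all such $\tilde F$, the space $\mathcal S(\tilde F)$ is then the normal space of $\mathcal M$ at $\phi(\tilde F)$. The regular matrices form an open set.

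**Proposition 1** *(a) We have $\dim\mathcal S(F)\ge d$ for every $F$, and almost every $F$ is regular. In particular, $\mathcal M$ has codimension $d=\max(df,\ell)$. (b) If $df>\ell$, then for almost every $F$ the space $\mathcal S(F)$ contains a matrix of rank $T-k$.*

The lower bound in (a) is elementary. The substance is that no further restrictions exist. To prove this, we view $\mathcal S(F)$ as the space of quadrics containing a chain of linear subspaces, and we count these quadrics rank by rank. High ranks contribute at most $df$ dimensions and low ranks at most $\ell$.

### 4.2 Local and global identification

**Proposition 2** *(a) If $df>\ell$, then $\theta$ is globally identified for almost every $F$ and every $V_\varepsilon$.*

*(b) If $df=\ell$, then $\theta$ is locally identified for almost every $F$ and every $V_\varepsilon$. For $k=1$, the same holds globally. For $k\ge2$, global identification fails on a nonempty open set of parameters.*

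*(c) If $df<\ell$, then for almost every $F$ and every $V_\varepsilon$, each neighborhood of $\theta$ contains a $\tilde\theta$ with $\Sigma(\tilde\theta)=\Sigma(\theta)$ and $R^2(\tilde\theta)\ne R^2(\theta)$.*

Part (b) extends the example of Wilson and Worcester (1939), which has $(T,k,q)=(6,3,0)$, to all boundary cases with several factors. Part (c) shows that even the scalar $R^2$ is lost once local identification fails.

To read the results as bounds on $T$, let
$$T_c=k+q+\tfrac12\Big(1+\sqrt{1+8k(q+1)}\Big),$$
so that $df$ has the sign of $T-T_c$. The difference $df-\ell$ equals $df$ for $0\le s\le k$, and equals $k\{T-2q-\frac32(k+1)\}$ for $s\ge k$. It increases with $s\ge0$ and takes the value $\frac12k(k-2q-1)$ at $s=k$. This gives Table 1.

| | $k\ge 2q+1$ | $k\le 2q+1$ |
|---|---|---|
| At least one restriction ($d>0$) | $T>T_c$ | $T>2k+q+1$ |
| Generic local identification | $T\ge T_c$ | $T\ge 2q+\frac32(k+1)$ |
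| Generic global identification, $k\ge2$ | $T>T_c$ | $T>2q+\frac32(k+1)$ |

*Table 1: Necessary and sufficient panel lengths. For $k=1$, the global and local thresholds coincide.*

### 4.3 Impact of relying on the degrees-of-freedom count

Table 2 evaluates the bounds at the window length used by FGS. A generic seven-factor model is globally identified for $q\le3$. At $q=4$ it has one restriction and is locally identified, but global identification fails on an open set. For $q\ge5$ it has no equality restriction and $R^2$ is not identified.

| $q$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| At least one restriction | 14 | 11 | 9 | 8 | 7 | 6 | 6 | 5 | 5 | 4 |
| Generic local identification | 14 | 11 | 9 | 8 | 7 | 5 | 4 | 3 | 1 | 0 |
| Generic global identification | 14 | 11 | 9 | 8 | 6 | 5 | 4 | 2 | 1 | 0 |
| Count $df\ge0$ | 14 | 11 | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 |
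| Condition $T\ge2k+2q+2$ | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 | 0 |

*Table 2: Largest $k$ with each property when $T=20$.*

The count can err in both directions. For $(T,k,q)=(20,6,6)$, we have $df=-14$, yet $d=1$ and the model is testable. For $(20,5,6)$, we have $df=1$, yet the model is not identified and $d=6$. In the latter case, Proposition 3 below gives a $\chi^2(6)$ limit for the LR statistic under i.i.d. Gaussian errors. A 5% test based on $\chi^2(df)$ then rejects a true null hypothesis with limiting probability about 0.70.

## 5 Feasible test and matching lower bounds

### 5.1 The likelihood ratio test when $d>0$

By Proposition 1 (a), we can choose $\hat\Omega_1,\dots,\hat\Omega_d\in\mathcal S(\hat F)$ with $Tr(\hat\Omega_a\hat V_y\hat\Omega_b\hat V_y)=1\{a=b\}$. Let $\hat z_j$ be the vector with entries $\sum_{i\in I_j}\tilde y_i'\hat\Omega_a\tilde y_i$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\frac1{2n}\sum_j\hat z_j\hat z_j'$. The test rejects when $LR(k,q)$ exceeds the $1-\alpha$ quantile of $\sum_a\hat\lambda_a\chi_a^2(1)$, where the chi-square variables are independent and $0<\alpha<1$.

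**Proposition 3** *Let $d>0$, and let Assumptions 1-3 hold for the true number of factors.*

*(a) Under $H_0(k)$ with $F$ regular, $LR(k,q)\Rightarrow\sum_{a=1}^d\lambda_a\chi^2_a(1)$ for constants $\lambda_a>0$, and $\hat\lambda_a\overset{p}{\to}\lambda_a$. Hence the rejection probability tends to $\alpha$. With i.i.d. Gaussian errors, the limit is $\chi^2(d)$.*

*(b) If the true number of factors exceeds $k$, the rejection probability tends to 1 for almost every true factor matrix.*

*(c) Under $H_0(k)$ with $df>\ell$, the estimators $\hat F\hat F'$ and $\hat V_\varepsilon$ are consistent for almost every $F$.*

Parts (a) and (b) do not require identification of $\theta$. Shapiro (1986) shows that, in overparameterized covariance models, the rank of the Jacobian determines the degrees of freedom. Proposition 1 supplies that rank. The block estimator of the weights is adapted from FGS.

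### 5.2 Lower bounds for all procedures

The next result covers arbitrary functions of the data. Let $\bar P_{F,V}$ be the law of the sample with $\mu=0$ and i.i.d. $N(0,V)$ errors, averaged over i.i.d. standard Gaussian loadings.

**Proposition 4** *(a) Let $d=0$ and let $F$ be regular. For every $V_\varepsilon$ there is an $\eta>0$ with the following property. Suppose tests $\psi_n$ satisfy $\limsup_nE[\psi_n]\le\alpha$ under each $k$-factor process that meets Assumptions 1-3 and has a regular factor matrix. Then, for every $f\in\mathbb R^T$ with $\|f\|<\eta$,*
$$\limsup_n\int\psi_n\,d\bar P_{[F:f],V_\varepsilon}\le\alpha .$$

*(b) Let $df<\ell$. For almost every $F$, every $V_\varepsilon$ and every neighborhood of $\theta$, no estimator of $R^2$ is consistent under all processes that meet Assumptions 1-3 and have their parameter in that neighborhood.*

The extra factor in (a) has any direction, loads on all units, and does not shrink with $n$. Together, Propositions 3 and 4 settle the testing problem under Assumptions 1-3. A test that is valid at regular null parameters and consistent against almost every alternative factor matrix exists if and only if
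$$T>\min(T_c,\ 2k+q+1).$$

## 6 Concluding remarks

With an unrestricted band in the error covariance matrix, testing the number of factors and decomposing the variance have separate thresholds. Both agree with the degrees-of-freedom count when $k\ge2q+1$. For longer lags, there is a range of panel lengths in which $k$ can be tested although $R^2$ cannot be estimated.

The results concern generic factor paths and a known lag bound, and the asymptotics are pointwise. Extra structure, such as common MA coefficients or non-Gaussian loadings, may permit more factors. When $d=0$, inequality restrictions may still give power against distant alternatives.

## A Proofs

We use the theorem on fiber dimensions and two classical formulas over $\mathbb C$ (Harris (1992)).

- The symmetric $m\times m$ matrices of rank $\rho$ form a variety of dimension $\rho m-\binom\rho2$.
- For a nondegenerate symmetric form on $\mathbb C^\rho$, subspaces on which the form vanishes have dimension $a\le\rho/2$. Those of dimension $a$ form a variety of dimension $a(\rho-a)-\binom{a+1}2$.

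We also use the following facts on real semialgebraic sets (Bochnak, Coste and Roy (1998)).

- Such a set is a finite disjoint union of smooth semialgebraic manifolds.
- Its closure and its Zariski closure have the same dimension as the set. The closure adds a set of smaller dimension.
- The image of a smooth semialgebraic manifold under a polynomial map has dimension equal to the largest rank of the differential.

For $F$ of rank $k$, let $G$ be a $T\times m$ matrix whose columns span the kernel of $F'$, and let $g_t'$ be its rows. The maps $F\mapsto\ker F'$ and $G\mapsto\mathrm{range}(G)$ are submersions onto the same Grassmannian. A property of this subspace therefore holds for almost every $F$ if and only if it holds for almost every $G$.

### Proofs of Propositions 1-4

**Proof of Proposition 1:** The proof has four steps.

(i) *Lower bound.* If $F$ has rank $k$, then
$$\mathcal S(F)=\{GAG':\ A=A',\ \ g_t'Ag_u=0\text{ for }|t-u|\le q\}.\tag{A.1}$$
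Define $\mathcal K(G)=\{B\in\mathbb B:G'BG=0\}$. The map $B\mapsto G'BG$ is the adjoint of the map that sends $A$ to the band of $GAG'$. The two maps have equal rank, so
$$\dim\mathcal K(G)=\dim\mathcal S(F)-df.\tag{A.2}$$
In particular $\dim\mathcal S(F)\ge df$. If $\ell>0$ and $(FF')_{PQ}$ is invertible, (1) expresses $\ell$ coordinates of $\phi$ as smooth functions of the others. Thus $\dim\mathcal S(F)\ge\ell$. The minimum of $\dim\mathcal S(F)$ is attained outside a proper algebraic set, so $\dim\mathcal S(F)\ge d$ for all $F$.

If $s\le0$, then $w\ge m$ and the first $w$ rows of a generic $G$ span $\mathbb R^m$. This gives $\mathcal S(F)=\{0\}$ and $d=0$. We assume $s\ge1$ in the next two steps.

(ii) *Chains of subspaces.* Put $L=T-w=s+k$. A *chain* is a sequence
$$\mathbf W=(W_0,S_1,W_1,\dots,S_L,W_L)$$
of subspaces of $\mathbb C^m$ such that
$$\dim W_i=w,\qquad\dim S_i=w-1,\qquad S_i\subset W_{i-1}\cap W_i.$$
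We obtain all chains by choosing $W_0$ in a Grassmannian, then each $S_i$ in a projective space of dimension $w-1$ and each $W_i$ in one of dimension $m-w$. They therefore form an irreducible variety $\mathcal C$ of dimension $w(m-w)+L(m-1)$.

A complex matrix $G$ in which any $w$ consecutive rows are independent defines the chain
$$W_i=\mathrm{span}(g_{i+1},\dots,g_{i+w}),\qquad S_i=\mathrm{span}(g_{i+1},\dots,g_{i+w-1}).\tag{A.3}$$

**Lemma 1** *The chains of the form (A.3) are dense in $\mathcal C$.*

Let $\mathcal A(\mathbf W)$ be the space of complex symmetric forms that vanish on $W_i\times W_i$ for all $i$. For the chain of a real $G$, it is the complexification of the space of matrices $A$ in (A.1). By Lemma 1, any nonempty Zariski-open subset of $\mathcal C$ contains the chain of almost every real $G$. It thus suffices to study $\mathcal A(\mathbf W)$ for a generic chain.

(iii) *Counting by rank.* Let $\mathcal C^\circ$ be the set of chains whose subspaces together span $\mathbb C^m$. It is Zariski-open, and it is nonempty because $T\ge m$.

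**Lemma 2** *Let $A$ be a symmetric form on $\mathbb C^m$ of rank $\rho\ge1$. Put $p=\min(w,\lfloor\rho/2\rfloor)$ and $r=\min(w,\lceil\rho/2\rceil)$. The set of $\mathbf W\in\mathcal C^\circ$ with $A\in\mathcal A(\mathbf W)$ is empty or has codimension at least*
$$c(\rho)=\binom{p+1}2+w(w-p)+(w-r)(\rho-w)+rL .$$

Put $e(\rho)=\rho m-\binom\rho2-c(\rho)$. By Lemma 2, the pairs $(A,\mathbf W)$ with $\mathbf W\in\mathcal C^\circ$ and $A\in\mathcal A(\mathbf W)$ of rank $\rho$ form a set of dimension at most $\dim\mathcal C+e(\rho)$. For a generic chain, the elements of $\mathcal A(\mathbf W)$ of rank $\rho$ therefore form a set of dimension at most $e(\rho)$, which is empty if $e(\rho)<0$. There are three cases.

- If $\rho\ge2w-1$, then $r=w$ and $p\in\{w-1,w\}$. We get $c(\rho)=\binom{w+1}2+wL=\dim\mathbb B$, so
$$e(\rho)=df-\binom{m-\rho+1}2.$$

- If $\rho=2p\le2w-2$, then $c(2p)=\binom{p+1}2+2p(w-p)+pL$. Using $m=s+w$ and $L=s+k$, we get
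$$e(2p)=p(s-k)-\binom p2=\sum_{i=0}^{p-1}(s-k-i)\le\ell .$$

- If $\rho=2p+1\le2w-3$, then $c(2p+1)=c(2p)+2w-3p-1+L$, where $c(0)=e(0)=0$. Hence
$$e(2p+1)=e(2p)-(k+w-p-1)\le\ell .$$

Taking the union over $\rho$ gives $\dim\mathcal A(\mathbf W)\le d$. By step (i), $\dim\mathcal S(F)=d$ for almost every $F$.

If $df>\ell$, the same bounds show that the singular elements of $\mathcal A(\mathbf W)$ form a set of dimension at most $\max(df-1,\ell)<d$. The determinant is then a nonzero polynomial on $\mathcal A(\mathbf W)$. For real $G$, it cannot vanish at all real points of this space. This proves (b).

(iv) *Regularity.* The largest rank of the differential of $\phi$ is $\nu=\dim\mathbb O-d$, so $\dim\mathcal M=\nu$. Decompose $\mathcal M$ into finitely many smooth semialgebraic manifolds. Let $Z$ be the closure of the union of three sets: the pieces of dimension below $\nu$, the points added by closing the other pieces, and the image of $\{F:\dim\mathcal S(F)>d\}$. Each has dimension below $\nu$. For the last one, decompose its domain into manifolds and note that $\phi$ has rank below $\nu$ on each.

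The image under $\phi$ of any open ball has dimension $\nu$. Hence the semialgebraic set $\phi^{-1}(Z)$ has empty interior and measure zero. Every $F$ of rank $k$ outside it is regular. ∎

**Proof of Proposition 2:** (a) We use the normal-space argument familiar from Bekker and ten Berge (1997) and from rigidity theory (Connelly (2005), Singer and Cucuringu (2010)). Take $F$ regular and $\Omega\in\mathcal S(F)$ of rank $T-k$. Suppose $\phi(\tilde F)=\phi(F)$. Then $\mathcal S(\tilde F)=\mathcal S(F)$, since both are the normal space of $\mathcal M$ at the same point. Thus the columns of $\tilde F$ lie in $\ker\Omega=\mathrm{range}(F)$. The banded matrix $FF'-\tilde F\tilde F'$ then belongs to $\mathcal K(G)$, which is zero by (A.2).

(b) The positive semidefinite matrices of rank $k$ form a smooth manifold $\mathcal P$, whose tangent space at $FF'$ is $\{X=X':G'XG=0\}$. The differential of the restriction of $\pi$ to $\mathcal P$ therefore has kernel $\mathcal K(G)$. For regular $F$ and $df=\ell$, this kernel is zero by (A.2). The restriction is then locally injective, which gives local identification.

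If $k=1$, then $df=\ell$ means $T=2q+3$. The dates $1$, $q+2$ and $T$ are more than $q$ apart. If $F$ has no zero entry, their three covariances determine the three factor values up to a common sign. Every other date is more than $q$ away from $1$ or from $T$, so $F$ is determined up to sign.

Now let $k\ge2$. We first note that $T\le2k+2q$. If $s<k$, then $T\le2k+q$. If $s\ge k$, then $T=2q+\frac32(k+1)$, so $k$ is odd and at least 3, and the inequality follows.

Call $F$ *good* if $\dim\mathcal S(F)=d$ and, when $\ell>0$, the block $(FF')_{PQ}$ is invertible. Goodness is a Zariski-open condition and is preserved under right multiplication by invertible matrices. Put $N=\min(T,2k)$. We claim that some good $F$ can be written as $DH$, where $D$ is $T\times N$ of full column rank and each column of $D$ is supported on at most $w$ consecutive dates.

If $T\le2k$, take $D=I_T$. Otherwise, take a good $F$ with all $k\times k$ minors nonzero. Split the dates into two consecutive groups, each of size between $k$ and $k+q$. Consider the rows of $F$ in one group. For $i=1,\dots,k$, their column space contains a nonzero vector that vanishes on the first $i-1$ and the last $k-i$ dates of the group. Its support has length at most $w$. Its $i$th entry is nonzero by the condition on minors, so these $k$ vectors form a basis. The two bases, extended by zeros, give $D$.

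The matrices $H$ for which $DH$ is good thus form a nonempty Zariski-open set. We can therefore choose an $(N-k)\times k$ matrix $X$ of operator norm below 1 such that $F=DH$ is good, where
$$H=\begin{pmatrix}X\\I_k\end{pmatrix}(I_k-X'X)^{-1/2}.\qquad\text{Put}\quad\tilde H=\begin{pmatrix}I_{N-k}\\X'\end{pmatrix}(I_{N-k}-XX')^{-1/2}.$$
Block multiplication gives $\tilde H\tilde H'-HH'=diag(I_{N-k},-I_k)$. Let $\tilde F$ be $D\tilde H$, completed by zero columns to a $T\times k$ matrix. Then
$$B:=\tilde F\tilde F'-FF'=D\,diag(I_{N-k},-I_k)\,D'$$
is nonzero and banded. Hence $\phi(\tilde F)=\phi(F)$.

Since $d=\ell$ and $F$ is good, the free coordinates of $\phi$ form a submersion at $F$. Every $\tilde F_1$ near $\tilde F$ therefore has the same free coordinates as some $F_1$ near $F$. By (1), $\phi(\tilde F_1)=\phi(F_1)$. The matrix $B_1=\tilde F_1\tilde F_1'-F_1F_1'$ is banded and close to $B$, hence nonzero. For any $V\in\mathbb B$ with smallest eigenvalue above $2\|B\|$, the parameters $(\tilde F_1,V)$ and $(F_1,V+B_1)$ are admissible and give the same $\Sigma$. Such pairs $(\tilde F_1,V)$ fill an open set.

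(c) For regular $F$, (A.2) gives $\dim\mathcal K(G)=\ell-df>0$. The restriction of $\pi$ to $\mathcal P$ has constant rank near $FF'$. Its fiber is thus locally a manifold with tangent space $\mathcal K(G)$ at $FF'$. For $M$ in this fiber and near $FF'$, the matrix $\Sigma(\theta)-M$ is banded and positive definite. It remains to show that the trace does not vanish on $\mathcal K(G)$ for almost every $G$.

Let $\mathcal U$ be the Zariski-open set of $G$ for which $B\mapsto G'BG$ has maximal rank. It suffices to find one $G\in\mathcal U$ and one element of $\mathcal K(G)$ with nonzero trace. Indeed, the map $B\mapsto(G'BG,Tr(B))$ then has a larger rank at that $G$, and hence at almost every $G$.

Take $G\in\mathcal U$ and a nonzero $B\in\mathcal K(G)$. Let $t$ index the first nonzero row of $B$. By symmetry, that row is supported on $t,\dots,t+q$. Pick $u$ with $B_{tu}\ne0$. Let $\Delta_x$ be the identity matrix with $x$ added to entry $(u,t)$. Then $\Delta_xB\Delta_x'$ is banded, because the dates $t,\dots,t+q$ are all within $q$ of $u$. It belongs to $\mathcal K((\Delta_x')^{-1}G)$, and its trace is
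$$Tr(B)+2xB_{tu}+x^2B_{tt}.$$
For small $x\ne0$, this is nonzero and $(\Delta_x')^{-1}G\in\mathcal U$. ∎

**Proof of Proposition 3:** Let $\Sigma_0=FF'+V_\varepsilon$ and $\Sigma_n=FV_{\beta,n}F'+\frac1n\sum_iE[\varepsilon_i\varepsilon_i']$, where $F$ is the true factor matrix. Assumptions 1-3 give $\Sigma_n\to\Sigma_0$ and $\hat V_y-\Sigma_n=O_p(n^{-1/2})$. Put $\tau_j=\sum_{i\in I_j}(1+\|\beta_i\|^2+\|\varepsilon_i\|^2)$. By the Cauchy-Schwarz inequality and Assumption 2 (b),
$$E\sum_j\tau_j^2=O(n\max_jn_j)=o(n^2).\tag{A.4}$$

(a) Near $\Sigma_0$, the set $\mathcal V$ coincides with $\pi^{-1}(\mathcal M)$. One inclusion is immediate. For the other, $\phi$ is a submersion onto $\mathcal M$ at $F$. Any $\Sigma\in\pi^{-1}(\mathcal M)$ near $\Sigma_0$ thus satisfies $\pi(\Sigma)=\phi(F_1)$ with $F_1$ near $F$, and $\Sigma-F_1F_1'$ is banded and positive definite. Hence $\mathcal V$ is locally a smooth manifold. Its tangent space at $\Sigma_0$ is
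$$\mathcal T=\{X=X':Tr(\Omega X)=0\text{ for all }\Omega\in\mathcal S(F)\}.$$

Choose a basis $\Omega_1,\dots,\Omega_d$ of $\mathcal S(F)$ with $Tr(\Omega_a\Sigma_0\Omega_b\Sigma_0)=1\{a=b\}$. For the norm $\|X\|_0^2=Tr(\Sigma_0^{-1}X\Sigma_0^{-1}X)$, the matrices $\Sigma_0\Omega_a\Sigma_0$ form an orthonormal basis of the orthogonal complement of $\mathcal T$.

The criterion in braces in (2) is the sum of $x-1-\log x$ over the eigenvalues $x$ of $\hat V_y\Sigma^{-1}$. Its value at $\Sigma_n\in\mathcal V$ is $O_p(1/n)$, so $\hat\Sigma-\Sigma_n=O_p(n^{-1/2})$. On this scale, the criterion equals $\frac12\|\hat V_y-\Sigma\|_0^2+o_p(1/n)$, and $\mathcal V$ agrees with $\Sigma_n+\mathcal T$ up to $o(n^{-1/2})$. As in Chernoff (1954), we obtain
$$LR(k,q)=\frac n2\sum_{a=1}^d\big[Tr\{\Omega_a(\hat V_y-\Sigma_n)\}\big]^2+o_p(1).$$

We have $\Omega_aF=0$, $Tr(\Omega_a\Sigma_n)=0$ and $\bar\varepsilon=O_p(n^{-1/2})$. Therefore
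$$LR(k,q)=\Big\|\frac1{\sqrt{2n}}\sum_jz_j\Big\|^2+o_p(1),\qquad z_j=\big(Tr(\Omega_aU_j)\big)_{a=1}^d.$$
The $z_j$ are independent and centered, and $n^{-2}\sum_jE\|z_j\|^4=O(\max_jn_j/n)\to0$. By Assumption 3, $\frac1{2n}\sum_jE[z_jz_j']$ has a positive definite limit $\Lambda$. The Lyapunov theorem gives the stated limit law, with $\lambda_a$ the eigenvalues of $\Lambda$. Chebyshev's inequality gives $\frac1{2n}\sum_jz_jz_j'\overset p\to\Lambda$. With i.i.d. Gaussian errors, $\Lambda_{ab}=Tr(\Omega_aV_\varepsilon\Omega_bV_\varepsilon)=1\{a=b\}$, because $\Omega_aV_\varepsilon=\Omega_a\Sigma_0$.

We turn to the estimated weights. With probability approaching 1, $\mathcal S(\hat F)$ is the normal space of $\mathcal M$ at $\pi(\hat\Sigma)$. The normal space at $\pi(\Sigma_n)$ is $\mathcal S(FV_{\beta,n}^{1/2})=\mathcal S(F)$. Normal spaces vary smoothly, so
$$\hat\Omega_a=\sum_b\Gamma_{ab}\Omega_b+O_p(n^{-1/2})$$
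for a random matrix $\Gamma$. The two normalizations give $\Gamma\Gamma'\overset p\to I_d$. Using $\Omega_bF=0$ again, we get $\|\hat z_j-\Gamma z_j\|\le O_p(n^{-1/2})\tau_j$, uniformly in $j$. By (A.4), $\frac1n\sum_j\|\hat z_j-\Gamma z_j\|^2=o_p(1)$. Thus $\frac1{2n}\sum_j\hat z_j\hat z_j'=\Gamma\Lambda\Gamma'+o_p(1)$, and its eigenvalues converge to the $\lambda_a$.

(b) Raising $k$ by one lowers $df$, and it lowers $\ell$ unless $\ell=0$. Since $d>0$, it lowers $d$. By Proposition 1, the off-band parts of models with more than $k$ factors fill a set of larger dimension than $\mathcal M$. Some polynomial therefore vanishes on $\mathcal M$ but not on that set. For almost every true factor matrix it follows that $\Sigma_0\notin\mathcal V$. As $\mathcal V$ is closed, $LR(k,q)/n$ stays above a positive constant with probability approaching 1. The normalization gives $\hat\Omega_a=O_p(1)$, so $\hat\lambda_1=O_p(n^{-1}\sum_j\tau_j^2)=o_p(n)$ by (A.4). The critical value is thus $o_p(n)$.

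(c) We have $\hat\Sigma\overset p\to\Sigma_0$ and $\hat F\hat F'\preceq\hat\Sigma$. Hence $\hat F$ lies in a fixed compact set with probability approaching 1, and $\phi(\hat F)\overset p\to\phi(F)$. The proof of Proposition 2 (a) shows that $\phi(\tilde F)=\phi(F)$ forces $\tilde F\tilde F'=FF'$. Compactness gives $\hat F\hat F'\overset p\to FF'$, and then $\hat V_\varepsilon\overset p\to V_\varepsilon$. ∎

**Proof of Proposition 4:** Under $\bar P_{F,V}$, the $y_i$ are i.i.d. $N(0,FF'+V)$. By the strong law of large numbers, almost every sequence of loadings gives a process that meets Assumptions 1-3.

(a) Since $d=0$, the map $\phi$ is a submersion onto $\mathbb O$ at $F$. For small $f$, there is a regular $F_1$ near $F$ with $\phi(F_1)=\phi(F)+\pi(ff')$. The matrix
$$V_1=V_\varepsilon+FF'+ff'-F_1F_1'$$
is banded and close to $V_\varepsilon$, hence positive definite. Therefore $\bar P_{[F:f],V_\varepsilon}=\bar P_{F_1,V_1}$ for every $n$. Under $(F_1,V_1)$, we have $\limsup_nE[\psi_n]\le\alpha$ for almost every sequence of loadings. The reverse Fatou lemma gives the same bound for the average.

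(b) Take $\tilde\theta$ as in Proposition 2 (c). The averaged laws at $\theta$ and $\tilde\theta$ coincide. By dominated convergence, a consistent estimator would converge under this common law to both $R^2(\theta)$ and $R^2(\tilde\theta)$, which differ. ∎

### Proofs of Lemmas 1-2

**Proof of Lemma 1:** We use induction on $L$. For $L=0$, any basis of $W_0$ works. Suppose $g_1,\dots,g_{L+w-1}$ generate $(W_0,\dots,W_{L-1})$. Replace $g_u$ by $g_u+x_ug_L$ for $L<u\le L+w-1$, with arbitrary scalars $x_u$.

Each subspace already constructed is spanned by an interval of indices that starts at or before $L$. If the interval contains $u>L$, it also contains $L$. These subspaces are therefore unchanged.

As the $x_u$ vary, $S_L=\mathrm{span}(g_{L+1},\dots,g_{L+w-1})$ ranges over all hyperplanes of $W_{L-1}$ that do not contain $g_L$. The next vector $g_{L+w}$ can give any $W_L\supset S_L$. We thus reach a dense subset of each fiber over a dense set of shorter chains, which proves density. ∎

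**Proof of Lemma 2:** Let $K=\ker A$, and let a bar denote the image of a subspace in $\mathbb C^m/K$. The form induced by $A$ on this $\rho$-dimensional space is nondegenerate. We have $A\in\mathcal A(\mathbf W)$ if and only if that form vanishes on every $\bar W_i$.

Put $a_i=\dim\bar W_i$ and $b_i=\dim\bar S_i$, so that $a_i\le p$. There are finitely many such sequences, and we fix one. We build the chain in order. The *loss* at a step is the codimension of the admissible choices among all choices. The codimension of the resulting set of chains is at least the sum of the lower bounds on the losses found below.

(i) *The first subspace.* We choose $\bar W_0$ among the $a_0$-dimensional subspaces on which the form vanishes. We then choose $W_0$ inside its preimage, which has dimension $m-\rho+a_0$. The loss is at least
$$(w-a_0)(\rho-a_0)+\binom{a_0+1}2 .$$

(ii) *One link.* Write $a=a_{i-1}$ and $b=b_i$. We have $b\in\{a-1,a\}$. If $b=a-1$, then $S_i$ contains $W_{i-1}\cap K$, which loses $w-a$.

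Next, $a_i\in\{b,b+1\}$. If $a_i=b$, then $W_i\subset S_i+K$, which loses $\rho-b$. If $a_i=b+1$, the new direction $x$ must be $A$-orthogonal to $S_i$ and satisfy $x'Ax=0$. Orthogonality gives $b$ independent linear equations. On their solution space the quadratic form has rank $\rho-2b\ge2$, so the total loss is $b+1$.

Put $\delta_i=a_i-b_i$. The four cases are:

| $b_i$ | $a_i$ | $\delta_i$ | Loss at least |
|---|---|---|---|
| $a$ | $a$ | 0 | $\rho-a$ |
| $a-1$ | $a$ | 1 | $w$ |
| $a$ | $a+1$ | 1 | $a+1$ |
| $a-1$ | $a-1$ | 0 | $(w-a)+(\rho-a+1)$ |

Let $h(a)=\frac12(w-a)(w-a-1)$. Then $h(a+1)-h(a)=a+1-w$ and $h(a-1)-h(a)=w-a$. Also $\rho-a\ge r$. In each of the four cases, the loss is therefore at least
$$r+(w-r)\delta_i+h(a_i)-h(a_{i-1}).\tag{A.5}$$

(iii) *Summation.* The $\bar W_i$ together span $\mathbb C^m/K$, and link $i$ enlarges their span by at most $\delta_i$ dimensions. Hence $\sum_i\delta_i\ge\rho-a_0$. We sum (A.5) over $i$, add the loss in (i), and use the identity
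$$\binom{a+1}2+w(w-a)=\binom{w+1}2+h(a).\tag{A.6}$$
The total loss is at least
$$\binom{w+1}2+h(a_L)+rL+\xi(a_0),\qquad\xi(a)=(w-a)(\rho-a-w)+(w-r)(\rho-a).$$

The function $h$ is nonincreasing on $\{0,\dots,w\}$, so $h(a_L)\ge h(p)$. For $a<p$, we have $\xi(a)-\xi(a+1)=\rho-2a-1+w-r>0$, so $\xi(a_0)\ge\xi(p)$. Finally, $\xi(p)=(w-r)(\rho-w)$. This follows from $p=r=w$ if $\rho\ge2w$, and from $p+r=\rho$ otherwise. Applying (A.6) at $a=p$ shows that the total loss is at least $c(\rho)$. ∎
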